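# Short Proofs for the Generalization of Wide Neural Networks on $\mathbb R$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the main theorems of Lai, Xu, Chen and Lin on wide two-layer ReLU networks: $i)$ the trained network converges to neural tangent kernel (NTK) regression, uniformly in the input and in time; $ii)$ on one-dimensional data, early stopping attains the rate $n^{-2/3}$; $iii)$ on equally spaced data, the overfitted network is within $O(n^{-2}\sqrt{\log n})$ of the linear interpolant and does not generalize. For $i)$ we use compactness and the law of large numbers. For $ii)$ we use only that the NTK is Lipschitz, so neither eigenvalue decay nor the theory of spectral algorithms is needed. For $iii)$ one integration by parts replaces the entrywise analysis of the inverse Gram matrix.

*Keywords:* early stopping, linear interpolation, neural networks, neural tangent kernel.

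## 1. Introduction

Neural networks used in practice can often fit their training labels exactly, and it is natural to ask whether they should be trained that far. Jacot et al. [8] made the question tractable for wide networks by relating their training to kernel regression with the NTK.

Lai, Xu, Chen and Lin [10] answered it for two-layer ReLU networks on an interval. They proved that the network follows the NTK regression uniformly, that a suitable stopping time gives the minimax rate, and that training to the end produces essentially the broken line through the noisy data.

Each part has a long proof. The first combines an $\epsilon$-net, three concentration events, and separate continuity estimates for two kernels. The second determines the eigenvalue decay of the NTK and then invokes the theory of spectral algorithms [13]. The third controls an inverse Gram matrix through $n$ rank-one updates and a Neumann series.

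In this paper we prove all three parts by elementary arguments. No lemma of [10] and no risk bound for kernel methods is assumed. Our statements carry the numbers of their counterparts in [10], and the appendices contain the complete proofs.

### 1.1 Contributions

• *Uniform convergence from one law of large numbers.* We bracket the contribution of a neuron under simultaneous perturbations of its inputs and its weights. A single lemma then covers initialization, training and all inputs.

• *Early stopping without eigenvalues.* A convexity inequality and two partitions of the interval give the rate $n^{-2/3}$. The argument applies to every input distribution and improves the factor $\log^2(6/\delta)$ of [10] to $\log(6/\delta)$.

• *Linear interpolation by integration by parts.* The NTK interpolant is the sum of a piecewise linear function and a smooth one. The two have a nonnegative Sobolev inner product, and this sign bounds the curvature of the smooth part. The resulting estimate is deterministic and allows unequal spacing.

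### 1.2 Related works

Later work has mainly extended the scope of [10]. Li et al. [11] treated deep networks on general domains, and Chen et al. [2] removed the mirrored initialization. Both use $\epsilon$-nets, and the rates in [11] rest on harmonic analysis on the sphere and on kernel regression theory. Yang and Li [18] obtained distribution-free rates with explicit widths when only the first layer is trained. For random designs, Li, Zhang and Lin [12] and Haas et al. [7] proved risk lower bounds for kernel interpolation. These bounds do not describe the shape of the interpolant, and we know of no proof of the $n^{-2}$ approximation other than that of [10].

Several of our ingredients are borrowed.

- Bracketing by compactness goes back to Wald [17]. Uniform convergence of a two-layer tangent kernel under a domination condition, on finite time intervals, appears in [14].
- The proof of positive definiteness and the continuation argument that keeps the weights near their initial values follow Du et al. [5]. The comparison of the two flows is standard and is also used in [10].
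- The convexity inequality is familiar in optimization. Paik et al. [15] develop its discrete form as a tool for risk bounds. Averaging over the cells of a partition is classical [6].
- The splitting of the NTK and the second derivative of its smooth part are due to [10], and we rederive both. For piecewise linear reproducing kernels of Sobolev spaces, see [9].

**Notation.** We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $\tilde x=(x,1)$. For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. The Euclidean and supremum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A term $o_m(1)$ tends to zero as $m\to\infty$.

Let $\mathcal X\subseteq[-B,B]^d$ be compact, let $\mu$ be a distribution on $\mathcal X$, and let $f_\star$ be continuous on $\mathcal X$. We observe
$$y_i=f_\star(x_i)+\varepsilon_i,\qquad i\in[n],\tag{1}$$
where the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of $X=(x_1,\dots,x_n)$. We write $f(X)=(f(x_i))_{i\in[n]}$. The excess risk is
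$$\mathcal E(f)=\int(f-f_\star)^2\,d\mu .$$
For a fixed design on $[0,1]$, $\mu$ is the Lebesgue measure.

## 2. The neural tangent kernel and its spectrum

A neuron with parameter $\xi=(a,w)\in\mathbb R\times\mathbb R^{d+1}$ computes $\phi(\xi,x)=a\langle w,\tilde x\rangle_+$. The network of width $2m$ is
$$f_\theta(x)=b+\frac1{\sqrt m}\sum_{r=1}^{2m}\phi(\xi_r,x),\qquad\theta=(b,\xi_1,\dots,\xi_{2m}).$$
We use the mirrored initialization of [10]. The vectors $\xi_1(0),\dots,\xi_m(0)$ are i.i.d. standard Gaussian and independent of the data, $\xi_{r+m}(0)=(-a_r(0),w_r(0))$, and $b(0)=0$. Thus $f_{\theta(0)}=0$.

Put $k(\xi,x,x')=\langle\nabla_\xi\phi(\xi,x),\nabla_\xi\phi(\xi,x')\rangle$. The *neural network kernel* (NNK) and the NTK are
$$K_\theta(x,x')=1+\frac1m\sum_{r=1}^{2m}k(\xi_r,x,x'),\qquad K_d(x,x')=1+2\,\mathbf E\,k(\xi,x,x'),$$
where $\xi$ is standard Gaussian.

For $d=1$, the angle between $\tilde x$ and $\tilde z$ is $\psi=|\arctan x-\arctan z|$. By the arc-cosine formulas [4], $\langle w,\tilde x\rangle$ and $\langle w,\tilde z\rangle$ are both positive with probability $(\pi-\psi)/(2\pi)$, and
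$$\Gamma(x,z):=2\pi\,\mathbf E\big[\langle w,\tilde x\rangle_+\langle w,\tilde z\rangle_+\big]=(\pi-\psi)(1+xz)+|x-z|.$$
Consequently
$$\pi K_1(x,z)=\pi-|x-z|+2\Gamma(x,z).\tag{2}$$
The kernel $\Gamma$ is positive semi-definite, and $K_1$ is Lipschitz on bounded sets. Let $\mathcal H_1$ be the reproducing kernel Hilbert space (RKHS) of $K_1$ on $\mathcal X$.

**Proposition 2.1** (Positive definiteness). *For distinct $x_1,\dots,x_n\in\mathbb R^d$, the matrix $K_d(X,X)$ is positive definite.*

**Theorem 2.2** (Spectrum of $K_1$).

$i)$ *For $n\ge2$ points of $[0,\pi]$ with minimum distance $d_{\min}>0$, and an absolute constant $C$,*
$$\frac{d_{\min}}{2\pi}\le\lambda_{\min}(K_1(X,X))\le Cd_{\min}.$$

$ii)$ *For $\mathcal X=[0,1]$, the space $\mathcal H_1$ is the Sobolev space $H^1[0,1]$ with an equivalent norm. The eigenvalues of $K_1$ on $L^2[0,1]$ satisfy $\lambda_j\asymp j^{-2}$.*

Both results are proved in Appendix A. Of Theorem 2.2, only the lower bound in $i)$ is used later.

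## 3. The trained network converges uniformly to NTK regression

Let $\hat{\mathcal L}_n(f)=\frac12\|f(X)-y\|_n^2$. All parameters are trained by the gradient flow $\dot\theta=-\nabla_\theta\hat{\mathcal L}_n(f_\theta)$.

A trajectory is any locally absolutely continuous curve that satisfies this equation for almost every $t\ge0$. The derivative of $s_+$ at $0$ may be given any value in $[0,1]$, depending on the neuron, the input and the time. Our bounds hold simultaneously for all trajectories. The chain rule is valid under each such convention, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

The network and the NTK regression function start from zero and satisfy
$$\begin{aligned}\dot f_{\theta(t)}(x)&=-\langle K_{\theta(t)}(x,X),\,f_{\theta(t)}(X)-y\rangle_n,\\ \dot f^{\mathtt{NTK}}_t(x)&=-\langle K_d(x,X),\,f^{\mathtt{NTK}}_t(X)-y\rangle_n.\end{aligned}\tag{3}$$

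Let $A=K_d(X,X)/n$, and let $V$ be the space of vectors of the form $f(X)$. For distinct inputs, $V=\mathbb R^n$. In general $A$ preserves $V$, and its least eigenvalue $\lambda$ on $V$ is positive by Proposition 2.1. Averaging the labels at a repeated input changes neither flow, so in this section and in Appendix B we assume $y\in V$. With the inverse taken on $V$,
$$f_t^{\mathtt{NTK}}(x)=\langle K_d(x,X),\,A^{-1}(I-e^{-tA})y\rangle_n.\tag{4}$$

**Theorem 3.1.** *Fix the data and $\epsilon>0$. With probability $1-o_m(1)$ over the initialization,*
$$\sup_{t\ge0}\big|\mathcal E(f_{\theta(t)})-\mathcal E(f_t^{\mathtt{NTK}})\big|\le\epsilon.$$

*Proof.* By (4), $M=\sup_t\|f_t^{\mathtt{NTK}}-f_\star\|_\infty$ is finite. If $\|f_{\theta(t)}-f_t^{\mathtt{NTK}}\|_\infty\le\eta$, the two risks differ by at most $\eta(\eta+2M)$. Now apply Proposition 3.2 below. ∎

**Proposition 3.2.** *Fix the data and $\epsilon>0$. With probability $1-o_m(1)$,*
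$$\sup_{t\ge0}\sup_{x\in\mathcal X}|f_{\theta(t)}(x)-f_t^{\mathtt{NTK}}(x)|\le\epsilon.$$
*For random data and fixed $n$, the same holds under the joint law of the data and the initialization.*

**Proposition 3.3.** *Fix the data and $\eta>0$. With probability $1-o_m(1)$,*
$$\sup_{t\ge0}\sup_{x,x'\in\mathcal X}|K_{\theta(t)}(x,x')-K_d(x,x')|\le\eta.$$

The two propositions are proved in Appendix B.

## 4. Generalization of wide networks on $\mathbb R$

From now on $d=1$.

### 4.1 Early stopped networks attain the minimax rate

**Assumption 1.** $f_\star\in\mathcal H_1$ and $\|f_\star\|_{\mathcal H_1}\le R$.

**Theorem 4.1.** *Suppose that Assumption 1 holds and that the inputs in (1) are i.i.d. from $\mu$. Let $t_\star=\tau n^{2/3}$ with $\tau>0$ fixed. There is a constant $C=C(B,R,\sigma,\tau)$ with the following property. For every $\delta\in(0,1)$, all $n\ge n_0(\delta,\tau)$ and all sufficiently large $m$,*
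$$\mathcal E(f_{\theta(t_\star)})\le Cn^{-2/3}\log\frac6\delta$$
*with probability at least $1-\delta$ over the data and the initialization.*

Since $\log(6/\delta)>1$, this implies the bound of [10]. The proof is in Appendix C. For uniform inputs on $[0,1]$, Theorem 2.2 $ii)$ identifies $n^{-2/3}$ as the classical minimax rate over first-order Sobolev balls [16].

### 4.2 Overfitted networks interpolate linearly and do not generalize

Let $0=x_1<\dots<x_n=1$ and $h=\max_i(x_{i+1}-x_i)$. For $v\in\mathbb R^n$, let $\ell_v$ be the piecewise linear interpolant of the points $(x_i,v_i)$, and put $f_{\mathtt{LI}}=\ell_y$.

**Theorem 4.2.** *Let $n\ge2$ and $x_i=\frac{i-1}{n-1}$ in (1), and put $t_n=5\pi n^2\log n$. For all sufficiently large $m$ the following hold.*

$i)$ *With probability at least $1-2/n$,*
$$\sup_{t\ge t_n}\ \sup_{x\in[0,1]}|f_{\theta(t)}(x)-f_{\mathtt{LI}}(x)|\le\frac{56\,\big(\|f_\star\|_\infty+2\sigma\sqrt{\log n}\big)}{(n-1)^2}.$$

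$ii)$ *For every $t\ge t_n$, we have $\mathcal E(f_{\theta(t)})\ge\sigma^2/49$ with probability at least $1-100/n$.*

In [10] the dependence of $i)$ on $f_\star$ and $\sigma$ is absorbed into the constant, through the bound on the largest label. Some such dependence is necessary, since $f_t^{\mathtt{NTK}}-f_{\mathtt{LI}}$ is linear in $y$.

The theorem rests on a deterministic estimate. Both are proved in Appendix D.

**Proposition 4.3.** *For all nodes $0=x_1<\dots<x_n=1$ and all $y\in\mathbb R^n$, the interpolant $f^{\mathtt{NTK}}_\infty=K_1(\cdot,X)K_1(X,X)^{-1}y$ satisfies*
$$\sup_{x\in[0,1]}|f_\infty^{\mathtt{NTK}}(x)-f_{\mathtt{LI}}(x)|\le27h^2\|y\|_\infty.$$

## 5. Discussion and conclusion

Each main theorem of [10] comes from one simple property. Uniform convergence holds because the gradient of a neuron is almost surely continuous at each given input. The early stopping rate holds for every Lipschitz positive semi-definite kernel on an interval. Nearly linear interpolation follows from the two inequalities in (6) below.

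The compactness argument gives no explicit width. The theorems of [10] assert none either, although their proofs yield a rate in $m$. For quantitative widths, the longer arguments of [10, 11, 18] remain the reference.

## Appendix A. Proofs for Section 2

*Proof of Proposition 2.1.* Let $F(w)=\sum_ic_i\langle w,\tilde x_i\rangle_+$. Keeping only the derivative in $a$ gives $c^{\mathsf T}K_d(X,X)c\ge2\,\mathbf EF(w)^2$. If the left side vanishes, then $F\equiv0$ by continuity.

The hyperplanes $\tilde x_i^\perp$ are distinct, so for each $i$ some $w$ lies on the $i$-th and on no other. At this point $\langle\cdot,\tilde x_i\rangle_+$ is not differentiable, while all other terms of $F$ are. Hence $c_i=0$. ∎

On $[0,1]$, rewrite (2) as
$$\pi K_1=G+\Pi,\qquad G(x,z)=1-|x-z|,\qquad\Pi=\pi-1+2\Gamma .$$
Equip $H^1[0,1]$ with the equivalent inner product
$$\langle u,v\rangle_G=\frac12\int_0^1u'v'+\frac12\big(u(0)+u(1)\big)\big(v(0)+v(1)\big).\tag{5}$$

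**Lemma A.1.** *The reproducing kernel of (5) is $G$, and $\|v\|_\infty\le\|v\|_G$. If $g=\sum_ic_iG(\cdot,x_i)$ and $p=\sum_ic_i\Pi(\cdot,x_i)$ with $x_i\in[0,1]$, then $p\in C^2[0,1]$ and*
$$\langle g,p\rangle_G\ge0,\qquad\|p''\|_\infty\le12\|g\|_\infty.\tag{6}$$

*Proof.* We have $G(0,z)+G(1,z)=1$ and
$$\int_0^1\partial_xG(x,z)\,v'(x)\,dx=2v(z)-v(0)-v(1).$$
So $\langle G(\cdot,z),v\rangle_G=v(z)$. Since $G(z,z)=1$, Cauchy–Schwarz gives $\|v\|_\infty\le\|v\|_G$. The reproducing property also gives $\langle g,p\rangle_G=c^{\mathsf T}\Pi(X,X)c\ge0$.

For $x\ne z$ we have $\partial_x\psi=\operatorname{sgn}(x-z)/(1+x^2)$, and therefore
$$\partial_x\Gamma=(\pi-\psi)z+\frac{x|x-z|}{1+x^2},\qquad\partial_x^2\Gamma=\frac{2|x-z|}{(1+x^2)^2}.$$
Both expressions are continuous across $x=z$, so $\Pi(\cdot,z)\in C^2$. Finally, $|x-z|=G(0,z)+G(1,z)-G(x,z)$. Hence
$$p''(x)=\frac{4\,\big(g(0)+g(1)-g(x)\big)}{(1+x^2)^2},$$
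which gives the second inequality in (6). ∎

*Proof of Theorem 2.2.* $i)$ First let $x_1<\dots<x_n$ lie in $[0,1]$, and let $g$ be as in Lemma A.1. Let $v$ interpolate the points $(x_i,c_i)$ linearly and be constant on each side of $[x_1,x_n]$. Then
$$\|v\|_G^2\le\frac1{2d_{\min}}\Big(\sum_{i<n}(c_{i+1}-c_i)^2+(c_1+c_n)^2\Big)\le\frac{2\|c\|_2^2}{d_{\min}}.$$
Since $\|c\|_2^2=\langle g,v\rangle_G\le\|g\|_G\|v\|_G$, we obtain
$$c^{\mathsf T}G(X,X)c=\|g\|_G^2\ge\tfrac12d_{\min}\|c\|_2^2.$$
On $[0,\pi]$, formula (2) reads $K_1(x,z)=G(x/\pi,z/\pi)+\frac2\pi\Gamma(x,z)$, and the lower bound follows. For the upper bound, take $c=e_i-e_j$ for a closest pair and use that $K_1$ is Lipschitz.

$ii)$ For $z\in\{0,1\}$ we have $|p(z)|=|\langle g,\Pi(\cdot,z)\rangle_G|\le C\|g\|_G$. Also $\|p'\|_\infty\le|p(1)-p(0)|+\|p''\|_\infty$. With (6), these give $\|p\|_G\le C'\|g\|_G$. Thus
$$\|g\|_G^2\le\pi c^{\mathsf T}K_1(X,X)c=\|g\|_G^2+\langle g,p\rangle_G\le(1+C')\|g\|_G^2.$$
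Two kernels whose quadratic forms agree up to constant factors have the same RKHS, with equivalent norms [1]. Hence $\mathcal H_1=H^1[0,1]$.

The $\lambda_j$ are the max–min values of $\|f\|_{L^2}^2/\|f\|_{\mathcal H_1}^2$. For the equivalent squared norm $\int(f^2+f'^2)$, the cosine basis shows that these values are $(1+\pi^2(j-1)^2)^{-1}$. ∎

## Appendix B. Proofs for Section 3

Let $\kappa=\max_{x\in\mathcal X}\|\tilde x\|_2$, so that $\|\nabla_\xi\phi(\xi,x)\|_2\le\kappa\|\xi\|_2$.

**Lemma B.1.** *For every $\eta>0$ there is $\rho\in(0,1]$, independent of $m$, such that the following holds with probability $1-o_m(1)$. Every $\theta$ with $\max_r\|\xi_r-\xi_r(0)\|_2<\rho$ satisfies $\sup_{\mathcal X^2}|K_\theta-K_d|\le\eta$.*

*Proof.* Fix $z=(x,x')\in\mathcal X^2$ and $\rho\in(0,1]$. Let $k^+_{z,\rho}(\xi)$ and $k^-_{z,\rho}(\xi)$ be the supremum and the infimum of $k(\xi',z')$ over all $\|\xi'-\xi\|_2<\rho$, all $z'\in\mathcal X^2$ with $\|z'-z\|_2<\rho$, and all conventions at the kink. These functions are semicontinuous, even in $a$, and bounded in absolute value by $\kappa^2(1+\|\xi\|_2)^2$.

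Almost surely $w$ is orthogonal to neither $\tilde x$ nor $\tilde x'$. In that case both functions tend to $k(\xi,z)$ as $\rho\to0$. By dominated convergence, there is $\rho_z\in(0,1]$ with
$$\mathbf E\big(k^+_{z,\rho_z}-k^-_{z,\rho_z}\big)<\eta/2.$$
Cover $\mathcal X^2$ by finitely many open balls with centres $z_j$ and radii $\rho_{z_j}$. Write $k_j^\pm$ for the corresponding functions, and let $\rho$ be the smallest radius.

For $\theta$ as in the statement and $z$ in the $j$-th ball,
$$\frac2m\sum_{r=1}^mk_j^-(\xi_r(0))-2\mathbf Ek_j^+\ \le\ K_\theta(z)-K_d(z)\ \le\ \frac2m\sum_{r=1}^mk_j^+(\xi_r(0))-2\mathbf Ek_j^-.$$
The outer expressions depend on neither $\theta$ nor $z$, and there are finitely many of them. By the law of large numbers, each converges in probability to a point of $(-\eta,\eta)$. ∎

*Proof of Proposition 3.3.* We may assume $\eta\le\lambda/2$. Work on the event of Lemma B.1, intersected with $\{\max_r\|\xi_r(0)\|_2\le m^{1/3}\}$. The latter event fails with probability at most $m^{-1/3}\,\mathbf E\|\xi\|_2^4$.

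Let $T\in(0,\infty]$ be the first time at which some $\xi_r$ has moved a distance $\rho$, and put $u(t)=f_{\theta(t)}(X)-y\in V$. For $t<T$, the matrix $K_{\theta(t)}(X,X)/n$ is within $\eta$ of $A$ in operator norm. So (3) gives $\frac d{dt}\|u\|_n^2\le-\lambda\|u\|_n^2$, and
$$\int_0^T\|u(t)\|_n\,dt\le U:=\frac{2\|y\|_n}\lambda.\tag{7}$$
Moreover $\|\dot\xi_r\|_2\le\kappa m^{-1/2}\|\xi_r\|_2\|u\|_n$. Before time $T$, each neuron therefore travels at most $\kappa Um^{-1/2}(m^{1/3}+1)$. For large $m$ this is less than $\rho$, which forces $T=\infty$. Thus Lemma B.1 applies at all times. ∎

*Proof of Proposition 3.2.* Stay on the same event, and put $D_t=f_{\theta(t)}-f_t^{\mathtt{NTK}}$. Subtracting the equations in (3) gives
$$\dot D_t(x)=-\langle K_d(x,X),D_t(X)\rangle_n+e_t(x),\qquad|e_t(x)|\le\eta\|u(t)\|_n.\tag{8}$$
At the data points this yields $D_t(X)=\int_0^te^{-(t-s)A}e_s(X)\,ds$. Since $e_s(X)\in V$, (7) implies $\int_0^\infty\|D_t(X)\|_n\,dt\le\eta U/\lambda$. Integrating (8), we obtain
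$$\sup_{t\ge0}\|D_t\|_\infty\le\eta U\big(1+\|K_d\|_\infty/\lambda\big),$$
which is at most $\epsilon$ for small $\eta$.

The choices of $\eta$ and $m$ depend on the data only through a lower bound on $\lambda$ and an upper bound on $\|y\|_n$. For random data and fixed $n$, deterministic bounds of this kind hold with probability as close to one as we wish. This proves the last assertion. ∎

## Appendix C. Proof of Theorem 4.1

Write $\mathcal H=\mathcal H_1$, $K_x=K_1(\cdot,x)$, $f_s=f_s^{\mathtt{NTK}}$ and $t=t_\star$. Since $K_1$ is Lipschitz, there is $L=L(B)$ such that
$$\|K_x-K_z\|_{\mathcal H}^2=K_1(x,x)+K_1(z,z)-2K_1(x,z)\le L|x-z|.\tag{9}$$
Put
$$g=f_t-f_\star,\qquad\Delta^2=\|g(X)\|_n^2+\|g\|_{\mathcal H}^2/t.$$

*Step 1: convexity.* By (3), $f_s$ is the gradient flow in $\mathcal H$ of the convex function $\hat{\mathcal L}_n$. The loss is nonincreasing along the flow, so for $s\le t$,
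$$\frac d{ds}\frac12\|f_s-f_\star\|_{\mathcal H}^2=\langle\nabla\hat{\mathcal L}_n(f_s),f_\star-f_s\rangle_{\mathcal H}\le\hat{\mathcal L}_n(f_\star)-\hat{\mathcal L}_n(f_t).$$
The right side equals $\langle\varepsilon,g(X)\rangle_n-\frac12\|g(X)\|_n^2$. Integrating over $[0,t]$ gives
$$\Delta^2\le R^2/t+2\langle\varepsilon,g(X)\rangle_n.\tag{10}$$

*Step 2: the noise term.* Condition on $X$, and cut $[-B,B]$ into $J=\lceil n^{1/3}\rceil$ cells of equal length. Let $\bar\varepsilon_i$ and $\bar K_i$ be the averages of $\varepsilon_j$ and $K_{x_j}$ over those $j$ for which $x_j$ lies in the cell of $x_i$. Define
$$\zeta=\frac1n\sum_i(\varepsilon_i-\bar\varepsilon_i)K_{x_i}=\frac1n\sum_i\varepsilon_i(K_{x_i}-\bar K_i),\qquad W=\|\bar\varepsilon\|_n^2+t\|\zeta\|_{\mathcal H}^2.$$
By Cauchy–Schwarz,
$$\langle\varepsilon,g(X)\rangle_n=\langle\bar\varepsilon,g(X)\rangle_n+\langle\zeta,g\rangle_{\mathcal H}\le\sqrt W\,\Delta\le W+\Delta^2/4.$$
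Hence (10) yields $\Delta^2\le2R^2/t+4W$.

The map $\varepsilon\mapsto\bar\varepsilon$ is an orthogonal projection of rank at most $J$. By (9), $\|K_{x_i}-\bar K_i\|_{\mathcal H}^2\le2BL/J$. Therefore
$$\mathbf EW\le\frac{\sigma^2}n\Big(J+\frac{2BLt}J\Big)\le2\sigma^2(1+BL\tau)\,n^{-2/3}.$$
Since $W$ is a nonnegative quadratic form in a centred Gaussian vector, $W/\mathbf EW$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbf Ee^{W/(4\mathbf EW)}\le\mathbf Ee^{\chi_1^2/4}=\sqrt2$. By Markov's inequality, $W\le4\,\mathbf EW\log(6/\delta)$ with probability at least $1-\delta/3$. On that event
$$\Delta^2\le C(B,R,\sigma,\tau)\,n^{-2/3}\log(6/\delta).\tag{11}$$

*Step 3: from the sample to $\mu$.* Let $Q$ be the quantile function of $\mu$. We may assume $x_i=Q(U_i)$ with $U_i$ i.i.d. uniform on $(0,1)$. Cut $(0,1)$ into $N=\lceil t\rceil$ intervals $I_k$ of equal length, and let $\omega_k$ be the oscillation of $Q$ on $I_k$. Since $Q$ is monotone, $\sum_k\omega_k\le2B$.

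By Chernoff's bound [3], a binomial variable with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$. So every $I_k$ contains at least $n/(2N)$ of the $U_i$, except with probability at most $Ne^{-n/(8N)}$. This is at most $\delta/3$ for $n\ge n_0(\delta,\tau)$.

If $s$ and $U_i$ both lie in $I_k$, then (9) gives
$$g(Q(s))^2\le2g(x_i)^2+2L\omega_k\|g\|_{\mathcal H}^2.$$
Average over these $i$, integrate over $s\in I_k$, and sum over $k$. The result is
$$\mathcal E(f_t)\le4\|g(X)\|_n^2+\frac{4BL}N\|g\|_{\mathcal H}^2\le4(1+BL)\Delta^2.\tag{12}$$

*Step 4: the network.* By Proposition 3.2, for large $m$ we have $\|f_{\theta(t)}-f_t\|_\infty\le n^{-1/3}$ with probability at least $1-\delta/3$. Then $\mathcal E(f_{\theta(t)})\le2\mathcal E(f_t)+2n^{-2/3}$, and (11) and (12) finish the proof. ∎

## Appendix D. Proof of Theorem 4.2

*Proof of Proposition 4.3.* Write
$$f_\infty^{\mathtt{NTK}}=\sum_ic_i\,\pi K_1(\cdot,x_i)=g+p$$
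as in Lemma A.1, and let $q=\ell_{p(X)}$. The function $g$ is linear between consecutive nodes, so
$$f_{\mathtt{LI}}=g+q,\qquad f_\infty^{\mathtt{NTK}}-f_{\mathtt{LI}}=p-q.$$
Put $Y=\|y\|_\infty=\|f_{\mathtt{LI}}\|_\infty$ and $M=\|q\|_\infty$. By (6), $\|p''\|_\infty\le12(Y+M)$. It remains to bound $M$.

The function $p-q$ vanishes at every node, including $0$ and $1$, and $q'$ is constant between nodes. Hence $\langle q,p-q\rangle_G=0$. Together with $\langle g,p\rangle_G\ge0$, this gives
$$M^2\le\|q\|_G^2=\langle q,p\rangle_G\le\langle f_{\mathtt{LI}},p\rangle_G.$$
Now integrate by parts in (5):
$$2M^2\le y_np'(1)-y_1p'(0)-\int_0^1f_{\mathtt{LI}}\,p''+(y_1+y_n)\big(p(0)+p(1)\big).$$
We have $|p(0)|,|p(1)|\le M$. By the mean value theorem $|p'|\le2M$ at some point, so $|p'(0)|+|p'(1)|\le4M+\|p''\|_\infty$. Therefore
$$2M^2\le8YM+2Y\|p''\|_\infty\le32YM+24Y^2.$$
This forces $M\le17Y$, and so $\|p''\|_\infty\le216Y$. The error bound for linear interpolation now gives
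$$\|p-q\|_\infty\le\frac{h^2}8\|p''\|_\infty\le27h^2Y.\qquad∎$$

*Proof of Theorem 4.2 $i)$.* Here $h=1/(n-1)$. Let $S_tv$ be the function (4) with labels $v$, so that $S_tv=S_\infty v-S_\infty(e^{-tA}v)$.

Theorem 2.2 $i)$ gives $\lambda\ge1/(2\pi n^2)$. For $t\ge t_n$ it follows that
$$\|e^{-tA}v\|_\infty\le n^{-5/2}\|v\|_2\le h^2\|v\|_\infty.$$
By Proposition 4.3, $\|S_\infty v-\ell_v\|_\infty\le27h^2\|v\|_\infty$ and $\|S_\infty v\|_\infty\le28\|v\|_\infty$ for every $v$. Hence
$$\|S_tv-\ell_v\|_\infty\le55h^2\|v\|_\infty\qquad(t\ge t_n,\ v\in\mathbb R^n).\tag{13}$$

Let $Y_0=\|f_\star\|_\infty+2\sigma\sqrt{\log n}$. Since $\mathbf P(|\varepsilon_i|>s\sigma)\le e^{-s^2/2}$, we have $\|y\|_\infty\le Y_0$ with probability at least $1-1/n$. Apply Proposition 3.2 with $\epsilon=h^2Y_0$, taking $m$ so large that it fails with probability at most $1/n$. Together with (13), this proves $i)$. ∎

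*Proof of Theorem 4.2 $ii)$.* The claim is empty for $n\le100$, so let $n>100$. For every $v\in\mathbb R^n$,
$$\|\ell_v\|_{L^2}^2=\frac h3\sum_{i<n}(v_i^2+v_iv_{i+1}+v_{i+1}^2)\ge\frac h6\|v\|_2^2.$$
Combining this with (13) gives
$$\|S_tv\|_{L^2}\ge\big(6^{-1/2}-55h^{3/2}\big)\sqrt h\,\|v\|_2\ge\tfrac13\|v\|_n.$$
Let $S_t\beta$ be the orthogonal projection of $f_\star$ onto the range of $S_t$ in $L^2[0,1]$. The vector $\beta$ is not random, and
$$\|f_t^{\mathtt{NTK}}-f_\star\|_{L^2}\ge\|S_t(y-\beta)\|_{L^2}\ge\tfrac13\|y-\beta\|_n.$$

For standard normal $Z$ and any real $s$, we have $\mathbf Ee^{-(Z+s)^2/2}=2^{-1/2}e^{-s^2/4}\le2^{-1/2}$. Markov's inequality, applied to $\exp(-\|y-\beta\|_2^2/(2\sigma^2))$, therefore gives
$$\mathbf P\big(\|y-\beta\|_n\le\sigma/2\big)\le e^{n/8}2^{-n/2}\le1/n.$$
Thus $\|f_t^{\mathtt{NTK}}-f_\star\|_{L^2}\ge\sigma/6$ with probability at least $1-1/n$.

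Finally, apply Proposition 3.2 with $\epsilon=\sigma/42$. For all $m$ beyond a threshold that does not depend on $t$, we obtain $\|f_{\theta(t)}-f_\star\|_{L^2}\ge\sigma/7$ with probability at least $1-2/n$. ∎
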